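\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Rnm}{\mathcal R_{n,m}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Lower bounds and algorithms for best rational approximation\\ by first-order methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm of D\'iaz Mill\'an, Sukhorukova and Ugon looks for a best Chebyshev rational approximation by evaluating Clarke subdifferentials of the maximal deviation. We ask how fast any method based on values and subdifferentials of this objective can converge. Fix the interval $[-1,1]$ and a type $(n,m)$ with $n+m\ge1$. For every deterministic method we construct a $C^\infty$ function on which the optimality gap after $k$ evaluations is at least $\exp(-Ck\log k)$. For every randomised method there is a $C^\infty$ function on which the gap is at least $\exp(-Ck\log^2k)$, with probability at least $3/4$. When $n\ge\max\{2,m\}$, we give algorithms that attain both rates, up to the constant in the exponent, for every continuous function and all large $k$ (almost surely in the randomised case). For these types, randomisation therefore saves an unbounded factor. The constants depend on the type, and only evaluations are counted.
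\end{abstract}

\section{Introduction}

Let $I=[-1,1]$, let $\Pi_n$ be the space of real polynomials of degree at most $n$, and let $\Rnm$ consist of the ratios $p/q$ with $p\in\Pi_n$, $q\in\Pi_m$ and $q>0$ on $I$. For a continuous function $f$, the Chebyshev rational approximation problem is
\begin{equation}\label{problem}
E(f)=\min_{r\in\Rnm}\Psi^f(r),\qquad \Psi^f(r)=\max_{t\in I}|f(t)-r(t)|.
\end{equation}
With the coefficients of $p$ and $q$ as variables and the normalisation $q\ge1$, this is a nonsmooth optimisation problem over a convex set.

D\'iaz Mill\'an, Sukhorukova and Ugon \cite{DSU} showed that $\Psi^f$ is pseudo-convex in the coefficients. They proposed a projection method, Algorithm~F, that learns about $f$ only through the Clarke subdifferential of $\Psi^f$ at its trial points. They gave no rate of convergence. Our question is how much faster a method with this kind of information could be.

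Several upper bounds are classical. For polynomials, the Remez algorithm converges at least linearly for every continuous $f$ \cite[Chapter~3]{Cheney}. It converges quadratically if the optimal error is smooth and has non-degenerate extrema \cite{Veidinger}. The differential correction algorithm is quadratic in non-degenerate cases \cite{BPR}, but each of its steps uses $f$ on the whole domain. In nonsmooth optimisation, Charisopoulos and Davis \cite{CD} obtained superlinear convergence from subgradients for sharp semismooth functions with known optimal value. Their rate is doubly exponential under a H\"older form of semismoothness; see also \cite{GU} for higher-order models. The lower bounds of Nemirovski and Yudin \cite{NY} concern the class of all convex functions, and their hard instances need not have the form $\Psi^f$. We know of no earlier lower bound on the rate of all such methods for Problem~\eqref{problem}.

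Let $G_k$ be the smallest value of $\Psi^f-E(f)$ found in $k$ evaluations. We prove the following bounds, where $c,C>0$ depend only on $n$ and $m$.
\begin{center}
\begin{tabular}{l|c|c}
& every method, some $f\in C^\infty(I)$ & one method, every $f\in C(I)$\\
& $n+m\ge1$, all $k\ge2$ & $n\ge\max\{2,m\}$, all large $k$\\ \hline
deterministic & $G_k\ge\exp(-Ck\log k)$ & $G_k\le\exp(-ck\log k)$\\
randomised & $G_k\ge\exp(-Ck\log^2k)$ & $G_k\le\exp(-ck\log^2k)$
\end{tabular}
\end{center}
In the last row the lower bound holds with probability at least $3/4$, and the upper bound holds almost surely. How large $k$ must be depends on $f$ and on the random choices. The condition $n\ge\max\{2,m\}$ covers polynomial and diagonal approximation of degree at least two, and all the types in the first table of \cite{DSU}.

For these types, the optimal number of evaluations for accuracy $\varepsilon\to0$ thus has order
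\[
\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\ \text{ without randomisation},\qquad
\frac{\log(1/\varepsilon)}{(\log\log(1/\varepsilon))^2}\ \text{ with it}.
\]
The deterministic lower bound also holds for methods that see every local extremum of the error. It therefore applies to the polynomial Remez algorithm, whose quadratic convergence cannot be extended to all $C^\infty$ functions.

Both rates come from the difficulty of locating the extremal points of the optimal error. Once these are known to within $h$, a bounded number of evaluations multiplies the gap by about $h$. In $k$ evaluations a deterministic method can only secure $h=k^{-\Theta(1)}$, whereas recursive random sampling secures $h=k^{-\Theta(\log k)}$.

We borrow several general ideas: resisting oracles \cite{NY}, averaging over a random instance \cite{Yao}, discarding the candidates beaten by a random sample \cite{Clarkson}, and enumerating algorithms \cite{Levin}. Hiding one branch among decoys is in the spirit of Stockmeyer's lower bound for estimating the size of a tree \cite{Stockmeyer}.

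Section~2 fixes the model. Section~3 constructs the hard functions and proves the lower bounds. Section~4 gives an algorithm, in two variants, that needs a finite amount of advice about $f$. Section~5 removes the advice, and Section~6 lists what remains open.

\section{Preliminary results}

Throughout, $N=n+m\ge1$, $\|\cdot\|$ is the uniform norm on $I$, and $\|g\|_{C^1}=\max\{\|g\|,\|g'\|\}$. The active sets of $r\in\Rnm$ are
\[
A^\pm(r)=\{t\in I:\ \pm(f(t)-r(t))=\Psi^f(r)\}.
\]
Together with the coefficients of $r$, they determine the Clarke subdifferential of $\Psi^f$ \cite[Section~3]{DSU}.

\begin{definition}[First-order method]
The \emph{answer} of $f$ to a \emph{query} $r\in\Rnm$ is the triple $(\Psi^f(r),A^+(r),A^-(r))$. A \emph{deterministic first-order method} chooses the coefficients of each query $r_k$ as a function of the answers to $r_1,\dots,r_{k-1}$. A \emph{randomised} method also uses a random seed independent of $f$, and its rules are measurable. The \emph{gap} after $k$ queries is
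\[
G_k=\min_{j\le k}\Psi^f(r_j)-E(f).
\]
\end{definition}

Algorithm~F is such a method, with each trial point of its linesearch counted as a query. So are subgradient, bundle and cutting-plane methods. Computation between queries is not restricted.

\begin{fact}\label{alt}
Every $f\in C(I)$ has a best approximation $r^*=p^*/q^*\in\Rnm$. Write it in lowest terms and let $M=2+\max\{n+\deg q^*,m+\deg p^*\}$. There are points $\tau_1<\dots<\tau_M$ in $I$ and alternating signs $s_j$ such that $s_j(f-r^*)(\tau_j)=E(f)$.
\end{fact}
\begin{proof}
These are the existence and alternation theorems in \cite[Chapter~5]{Cheney}.
\end{proof}

\begin{lemma}\label{haar}
Let $W_1<\dots<W_M$ be disjoint compact subintervals of $I$, and let the signs $s_j$ alternate. There is $\gamma>0$ such that $\max_js_jP(t_j)\ge\gamma\|P\|$ for all $P\in\Pi_{M-2}$ and all $t_j\in W_j$.
\end{lemma}
\begin{proof}
The divided difference of $P$ at $t_1,\dots,t_M$ is zero, so a combination of the numbers $s_jP(t_j)$ with positive weights is zero. If none of these numbers is positive, they all vanish and $P=0$. The claim follows by compactness and homogeneity.
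\end{proof}

\section{Construction of hard functions}

We build $f$ by small successive modifications, each of which leaves the answers to earlier queries unchanged. Implied constants in this section depend only on $n$ and $m$.

Fix disjoint closed intervals $W_1<\dots<W_{N+2}$ in $(-1,1)$, of a common length $\ell>0$, and call them \emph{windows}. Fix $s\in C^\infty(I)$ with $|s|\le1$ and $s=(-1)^j$ on $W_j$. Let $w=u/v$, where $(u,v)=(t+2,1)$ if $n\ge1$ and $(u,v)=(1,t+2)$ if $n=0$. Every multiple of $w$ lies in $\Rnm$, and
\[
1\le u,v\le3,\qquad |w'|\,v^2=1\qquad\text{on } I.
\]
Given a non-increasing sequence $h_i\in(0,1]$, define
\begin{equation}\label{rho}
\delta_i=\frac1{20i^2},\qquad \rho_1=\frac1{100},\qquad
\rho_i=\frac{h_i}{900}\Big(\frac{h_i}3\Big)^{2N}\delta_{i-1}\rho_{i-1}\quad(i\ge2),\qquad\rho_\infty=0.
\end{equation}
We shall choose numbers $x_i$ with $x_0=0$ and $|x_i-x_{i-1}|\le\rho_i$. They have a limit $x_\infty$, and they define the \emph{levels}
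\[
\lambda_i=x_iw+(1-8\rho_{i+1})s,\qquad 0\le i\le\infty .
\]
On the windows, $s(\lambda_i-\lambda_{i-1})\ge-3\rho_i+8(\rho_i-\rho_{i+1})\ge0$. Since $\sum_{l\ge i}\rho_l\le2\rho_i$, we have there
\begin{equation}\label{levels}
0\le s(\lambda_l-\lambda_{i-1})\le14\rho_i\qquad(i-1\le l\le\infty).
\end{equation}

Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi=0$ on $(-\infty,1]$, $\psi=1$ on $[2,\infty)$ and $|\psi'|\le2$. Start from $f_0=\lambda_0$. \emph{Step $i$} chooses $x_i$ and \emph{raises} finitely many non-overlapping intervals $[a,b]$, each contained in a window and longer than $4h_i$. This means that
\[
f_i=(1-\chi_i)f_{i-1}+\chi_i\lambda_i,
\]
where $\chi_i(t)=\psi(\min\{t-a,b-t\}/h_i)$ on each raised interval and $\chi_i=0$ elsewhere. Within $[a,b]$, the function $\chi_i$ is supported in $[a+h_i,b-h_i]$ and equals $1$ on the \emph{core} $[a+2h_i,b-2h_i]$. By induction,
\begin{equation}\label{mono}
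sf_{i-1}\le sf_i\le s\lambda_i\qquad\text{on the windows.}
\end{equation}
Hence the pointwise limit $f=f_\infty$ exists.

\begin{lemma}\label{smooth}
Suppose that for each $j$ there is $j^+\ge j$ such that $\chi_{j^+}=1$ on the support of every later $\chi_l$, and that $\log(j^+/h_{j^+})=O(\log^2(j+1))$. Then $f\in C^\infty(I)$.
\end{lemma}
\begin{proof}
Induction gives
\begin{equation}\label{series}
f_i=\lambda_0+\sum_{j=1}^iU_{j,i}\,(\lambda_j-\lambda_{j-1}),\qquad U_{j,i}=1-\prod_{l=j}^i(1-\chi_l).
\end{equation}
By hypothesis $U_{j,i}=U_{j,j^+}$ for $i\ge j^+$. By the Leibniz rule, the derivatives of $U_{j,i}$ up to order $d$ are bounded by $C_d(j^+/h_{j^+})^d$, uniformly in $i$. Those of $\lambda_j-\lambda_{j-1}$ are bounded by $C_d\rho_j\le C_d2^{-j}$. The products of these bounds are summable in $j$, so $f_i$ converges in $C^d(I)$ for every $d$.
\end{proof}

Now let $r_j=p_j/q_j$ be any sequence in $\Rnm$, scaled so that $\|q_j\|=1$. Let $t_j$ be the smallest point of $I$ with $q_j(t_j)=1$, and put
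\[
y_j=\frac{r_j(t_j)}{w(t_j)},\qquad \tilde y_j=\frac{r_j'(t_j)}{w'(t_j)},\qquad Q_{j,\beta}=(q_jv)^2(x_\beta w-r_j)'.
\]
Then $Q_{j,\beta}\in\Pi_{2N}$ and $|Q_{j,\beta}(t_j)|=|x_\beta-\tilde y_j|$. Among the $Q_{j,\beta}$ with $1\le j<i$ and $0\le\beta<i$, take those that are not identically zero. Let $Z_i$ be the set of real parts of their complex zeros. It has at most $2Ni^2$ elements.

\begin{definition}
Step $i$ is \emph{admissible} for $(r_j)$ if the following hold.
\begin{itemize}
\item[(a)] $|x_i-y_i|\ge\delta_i\rho_i$ and $|x_i-\tilde y_i|\ge\delta_i\rho_i$.
\item[(b)] Every window contains a raised interval. For each raised $[a,b]$ there are an index $\beta<i$ and an interval $[a',b']\supset[a,b]$ in the same window such that
\[
f_{i-1}=\lambda_{i-1}\text{ at }a',b';\qquad f_{i-1}=\lambda_\beta\text{ at }a,b;\qquad sf_{i-1}\ge s\lambda_\beta\text{ on }[a,b].
\]
\item[(c)] These intervals $[a',b']$ are at distance at least $h_i$ from $Z_i$.
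\end{itemize}
\end{definition}

\begin{proposition}\label{invisible}
Suppose that all steps are admissible and $f$ is continuous. Then $f$ and $f_j$ give the same answer to $r_j$, for every $j$. Moreover $E(f)=1$, and
\begin{equation}\label{gap}
\Psi^f(r_k)-1\ge\gamma\,\delta_k\rho_k/6\qquad(k\ge1),
\end{equation}
where $\gamma$ is the constant of Lemma~\ref{haar} for the windows.
\end{proposition}
\begin{proof}
By (a) and \eqref{rho},
\begin{equation}\label{miss}
|x_l-y_j|,\ |x_l-\tilde y_j|\ \ge\ \delta_j\rho_j/2\qquad(j\le l\le\infty).
\end{equation}
We first prove that, for $j<i$,
\begin{equation}\label{inactive}
|f_l(t)-r_j(t)|<\Psi^{f_{i-1}}(r_j)\qquad(t\in\supp\chi_i,\ \ i-1\le l\le\infty).
\end{equation}
Denote the right-hand side by $\Psi$. Let $[a,b]$ be the raised interval containing $t$, and let $\sigma=s(t)$.

By (c), each zero $\zeta$ of $Q_{j,i-1}$ and each $z\in[a',b']$ satisfy $|z-\zeta|\ge h_i$, so $|t_j-\zeta|\le3|z-\zeta|/h_i$. Factorising the polynomial gives $|Q_{j,i-1}(z)|\ge(h_i/3)^{2N}|x_{i-1}-\tilde y_j|$. We use \eqref{miss}, the bound $(q_jv)^2\le9$ and the inequality $\delta_j\rho_j\ge\delta_{i-1}\rho_{i-1}$ to obtain
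\begin{equation}\label{slope}
|(\lambda_{i-1}-r_j)'|\ge50\rho_i/h_i\qquad\text{on }[a',b'].
\end{equation}
The function $\sigma(\lambda_{i-1}-r_j)$ is at most $\Psi$ at $a'$ and $b'$, by (b), and $t$ is at least $h_i$ away from both points. Its value at $t$ is therefore at most $\Psi-50\rho_i$. Now \eqref{levels} and \eqref{mono} give $\sigma(f_l-r_j)(t)\le\Psi-36\rho_i$.

For the other sign, (b) and \eqref{mono} give $-\sigma(f_l-r_j)(t)\le-\sigma(\lambda_\beta-r_j)(t)$. If $Q_{j,\beta}\ne0$, then $-\sigma(\lambda_\beta-r_j)$ is strictly monotone on $[a,b]$ by (c). It is at most $\Psi$ at $a$ and $b$, so it is less than $\Psi$ at $t$. If $Q_{j,\beta}=0$, then $x_\beta w-r_j$ is a constant $\kappa$, and $-\sigma(\lambda_\beta-r_j)(t)<-\sigma\kappa$. On a window where $s=-\sigma$ we have
\[
\Psi\ge-\sigma(f_{i-1}-r_j)=s(f_{i-1}-x_\beta w)-\sigma\kappa\ge1-14\rho_1-\sigma\kappa>-\sigma\kappa .
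\]
This proves \eqref{inactive}.

Taking $l=i-1$ and $l=i$ in \eqref{inactive} shows that $\Psi^{f_i}(r_j)$ has the same value for all $i\ge j$. If $t$ lies in no $\supp\chi_i$ with $i>j$, then $f(t)=f_j(t)$. Otherwise, take the first such $i$. Then $f_j(t)=f_{i-1}(t)$, and \eqref{inactive} shows that both $|f_j(t)-r_j(t)|$ and $|f(t)-r_j(t)|$ are less than $\Psi^{f_j}(r_j)$. So the two answers coincide.

Off the windows, $|f-x_\infty w|\le1-8\rho_1+6\rho_1<1$. On the windows, $1-14\rho_1\le s(f-x_\infty w)\le1$. On the cores of step $i$, the lower bound improves to $1-14\rho_{i+1}$. By continuity, each $W_j$ contains a point $\tau_j$ where $s(f-x_\infty w)=1$, and $\|f-x_\infty w\|=1$.

Finally, let $r=p/q\in\Rnm$ with $\|q\|=1$. The polynomial $P=x_\infty uq-vp$ lies in $\Pi_N$, so Lemma~\ref{haar} gives
\[
\Psi^f(r)-1\ge\max_j\frac{sP}{qv}(\tau_j)\ge\frac\gamma3\|P\|.
\]
Thus $E(f)=1$. For $r=r_k$ we have $|P(t_k)|=u(t_k)|x_\infty-y_k|$, and \eqref{gap} follows from \eqref{miss}.
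\end{proof}

\subsection{Deterministic methods}

Here we can allow more information. An \emph{extended} method names up to $N+2$ points along with each query $r$. Besides the usual answer, it receives the set of all critical points of $f-r$. It also receives the values of $f$ and all its derivatives at those critical points, at the named points and at $\pm1$.

\begin{theorem}\label{detlower}
Let $n+m\ge1$. There is $C=C(n,m)$ with the following property. For every deterministic first-order method, extended or not, there is $f\in C^\infty(I)$ with $E(f)=1$ such that
\[
G_k\ge\exp(-Ck\log k)\qquad\text{for all }k\ge2 .
\]
\end{theorem}
\begin{proof}
Take $h_i=\ell/(100Ni^5)$ and let $L_0$ be the union of the windows. When the method asks $r_i$, we perform step $i$ as follows and then answer according to $f_i$.

Choose $x_i$ satisfying (a). This is possible because (a) excludes length at most $4\delta_i\rho_i$ from an interval of length $2\rho_i$. Add to $Z_i$ the points named with earlier queries; it then has at most $5Ni^2$ elements. Remove the open $h_i$-neighbourhood of $Z_i$ from $L_{i-1}$. Raise all remaining components longer than $4h_i$, and let $L_i$ be the union of their cores.

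There are at most $N+2+5Ni^3$ components at step $i$. The length lost in this step is at most
\[
2h_i\cdot5Ni^2+4h_i(N+2+5Ni^3)\le42Ni^3h_i .
\]
The total loss over all steps is less than $\ell$, so each $L_i$ meets every window. Since $f_{i-1}=\lambda_{i-1}$ on $L_{i-1}$, conditions (b) and (c) hold with $[a',b']=[a,b]$ and $\beta=i-1$. Lemma~\ref{smooth} applies with $j^+=j$. By Proposition~\ref{invisible}, the usual answers we gave are those of $f$.

For the additional information, let $S=\supp\chi_{j+1}$. Off the closed set $S$ we have $f=f_j$, and $S$ contains neither $\pm1$ nor a point named with $r_j$. Near $S$ we have $f_j=\lambda_j$, and \eqref{series} gives $f=\lambda_j+\sum_{l>j}\chi_l(\lambda_l-\lambda_{l-1})$. Hence
\[
|(f-\lambda_j)'|\le\sum_{l>j}29\rho_l/h_l\le30\rho_{j+1}/h_{j+1}\qquad\text{on }S.
\]
By \eqref{slope}, neither $f-r_j$ nor $f_j-r_j$ has a critical point in $S$. So the additional information agrees too, and $(r_j)$ is the run of the method on $f$.

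By \eqref{rho}, $\log(1/(\delta_k\rho_k))=O(k\log k)$ for $k\ge2$. The result follows from \eqref{gap}.
\end{proof}

The polynomial Remez algorithm is an extended method. It names its initial reference, and afterwards exchanges reference points for local extrema of the error. Thus, for $n\ge1$, no deterministic exchange rule based on this information converges quadratically on all of $C^\infty(I)$.

\subsection{Randomised methods}

The function must now be chosen without seeing the queries. We raise a random small interval only after all the alternatives to it have been given a point at the current level. Its two neighbours then conceal the change.

\begin{framed}
\noindent\textbf{Procedure Hide$(\cJ,d)$}

\noindent\textbf{Input:} a family $\cJ$ of non-overlapping intervals of equal length and a depth $d\ge0$. An integer $B\ge3$ is fixed. If $d=0$, return.

\noindent\textbf{Step 1:} Cut each $J\in\cJ$ into $B$ equal pieces. Call Hide once, with depth $d-1$, on the family of all pieces.

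\noindent\textbf{Step 2:} In each $J\in\cJ$ choose one of the $B-2$ inner pieces uniformly at random. Perform one step $i$ of the construction, raising all chosen pieces, with $x_i$ uniform in $[x_{i-1}-\rho_i,x_{i-1}+\rho_i]$.

\noindent\textbf{Step 3:} Call Hide once, with depth $d-1$, on the middle halves of the chosen pieces.
\end{framed}

A call of depth $d$ performs $2^d-1$ steps of the construction. We work in stages $L=1,2,4,8,\dots$. Stage $L$ calls Hide with depth $L$ and $B=B_L=4000N\cdot16^L$. Its input consists of one interval of length $\ell_L$ in each window, and all its steps use
\[
h_i=\ell_L(2B_L)^{-L}/4 .
\]
Stage~1 starts from the windows. Each later stage starts from the middle halves of the pieces raised last, so $\ell_{2L}=\ell_L(2B_L)^{-L}$. Every piece has length at least $8h_i$, and therefore its middle half lies in its core.

\begin{lemma}\label{hide}
For every outcome, all steps satisfy \textup{(b)}, with $a'$ and $b'$ in the two pieces adjacent to $[a,b]$. Moreover $\log(1/h_i)=O(\log^2(i+1))$ and $f\in C^\infty(I)$.
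\end{lemma}
\begin{proof}
Consider a call that starts after step $\beta$, with $f_\beta=\lambda_\beta$ on its intervals. We show by induction on the depth that its steps satisfy (b), that it changes the function only in the interiors of its intervals, and that on return each of its intervals contains a point where the current function equals the current level.

Depth zero is trivial. At positive depth, let $i$ be the step performed between the two inner calls. After the first inner call, each piece contains a point where $f_{i-1}=\lambda_{i-1}$. At the endpoints of the pieces we still have $f_{i-1}=\lambda_\beta$, and $sf_{i-1}\ge s\lambda_\beta$ on the pieces by \eqref{mono}. Every family has an interval in each window, so (b) holds. After the step, $f_i=\lambda_i$ on the middle halves, so the induction hypothesis applies to the second inner call. It applies to the next stage for the same reason.

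Since $L$ doubles from stage to stage, $\log(1/\ell_{2L})=O(L^2)$. The steps $i$ of stage $L$ satisfy $i\le2^{L+1}$, and $i\ge2^{L/2}$ if $L\ge2$. This gives the bound on $h_i$. Lemma~\ref{smooth} applies with $j^+\le2j^2$ the last step of the stage containing $j$.
\end{proof}

\begin{theorem}\label{randlower}
Let $n+m\ge1$. There is $C=C(n,m)$ with the following property. For every randomised first-order method there is $f\in C^\infty(I)$ with $E(f)=1$ such that, with probability at least $3/4$,
\[
G_k\ge\exp(-Ck\log^2k)\qquad\text{for all }k\ge2 .
\]
\end{theorem}
\begin{proof}
Draw the construction independently of the seed. Consider the simulated run in which query $r_j$ is answered according to $f_j$. Then $r_1,\dots,r_i$, the set $Z_i$ and the pieces available at step $i$ are determined by the seed and the earlier steps. Condition on these.

Condition (a) fails with probability at most $2\delta_i$. A point of $Z_i$ is at distance less than $h_i$ from at most two pieces. It can violate (c) only if one of those pieces, or a neighbour of one, is chosen. So (c) fails with probability at most
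\[
\frac{6\cdot2Ni^2}{B_L-2}\le\delta_i ,
\]
where we used $i\le2^{L+1}$. Since $\sum_i3\delta_i<1/4$, all steps are admissible with probability greater than $3/4$.

On this event, Proposition~\ref{invisible} shows that the simulated run is the true run on $f$ and that \eqref{gap} holds. By \eqref{rho} and Lemma~\ref{hide}, $\log(1/(\delta_k\rho_k))=O(k\log^2k)$ for $k\ge2$. By Fubini's theorem, there is a fixed outcome of the construction for which the event has probability at least $3/4$ over the seed.
\end{proof}

All the hard functions have $E(f)=1$, so both lower bounds also hold for methods that know the optimal value.

\section{Probes and the algorithm}

From now on $n\ge\max\{2,m\}$, the function $f\in C(I)$ is arbitrary, $r^*$ is its best approximation, and $E=E(f)$. We allow $r^*$ to be degenerate. The notation of Section~3 is no longer in force.

A \emph{cell} is a closed interval $J\subset I$ of positive length. Its centre is $z(J)$ and its half-length is $h(J)$. An \emph{advice} consists of integers $2\le M\le N+2$ and $K\ge K_0\ge8$, alternating signs $s_1,\dots,s_M$, disjoint cells $W_1<\dots<W_M$, and cells $J_j\subset W_j$. All these cells have rational endpoints, so the advice ranges over a countable set. Put
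\[
\mathcal K=\{p/q:\ p\in\Pi_n,\ q\in\Pi_m,\ \|p\|\le K_0,\ 1\le q\le K_0\text{ on }I\},\qquad e_j=E-s_j(f-r^*).
\]
Each $e_j$ is nonnegative on $I$. The advice is \emph{correct} for $f$ if:
\begin{itemize}
\item[A1)] $r^*\in\mathcal K$, $E\le K$ and $\|r^*\|_{C^1}\le K$;
\item[A2)] $\|r^*-r\|_{C^1}\le(K-1)\max_js_j(r^*-r)(t_j)$ for all $r\in\mathcal K$ and all $t_j\in W_j$;
\item[A3)] $J_j$ contains a zero of $e_j$, $h(J_j)\le1/(20K^4)$, and $W_j$ contains every point of $I$ within $2K^2h(J_j)$ of $z(J_j)$.
\end{itemize}

\begin{lemma}\label{advice}
Every $f\in C(I)$ has a correct advice.
\end{lemma}
\begin{proof}
Take $M$, $s_j$ and $\tau_j$ from Fact~\ref{alt}, and let the $W_j$ be disjoint neighbourhoods of the $\tau_j$ in $I$. Choose $K_0$ with $r^*\in\mathcal K$. For $r=p/q\in\mathcal K$ we have $r^*-r=P/(q^*q)$ with $P\in\Pi_{M-2}$. Uniformly over $\mathcal K$, the denominator is bounded in $C^1$ and bounded away from zero. Lemma~\ref{haar} thus gives A2 for large $K$, and A1 also holds for large $K$. Finally choose small enough cells $J_j\ni\tau_j$.
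\end{proof}

The algorithm keeps a \emph{state} $(\hat r,\hat E,\rho)$, with $\hat r=\hat p/\hat q\in\mathcal K$. The state is \emph{valid} if $\|\hat r-r^*\|_{C^1}\le\rho$ and $|\hat E-E|\le\rho$. For an index $j$, a cell $J$ with centre $z$, and a number $A>0$, a \emph{probe} is the query
\begin{equation}\label{probe}
r(t)=\hat r(t)+s_j\Big(\frac{A(t-z)^2}{\hat q(t)}-H\Big),\qquad H=4A+K+\rho+1 .
\end{equation}
It belongs to $\Rnm$ because $n\ge\max\{2,m\}$. We use two kinds of probe.
\begin{itemize}
\item To \emph{test} $J$, take $A=\rho/h(J)^2$. \emph{Accept} $J$ if $\hat E+H-\Psi^f(r)\le4\rho$, and \emph{reject} it otherwise.
\item To \emph{refine} $J$, take $A=\rho/h(J)$. Return the smallest active point $t$ and the value $f(t)$, which the answer determines.
\end{itemize}

Let $J^*=I\cap[z(J)-Kh(J),z(J)+Kh(J)]$. Given an integer $b\ge K^2$, the \emph{children} of $J$ are the $b$ equal parts of $J^*$. The next procedure decides which cells to test.

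\begin{framed}
\noindent\textbf{Procedure Search$(\cJ,d)$}

\noindent\textbf{Input:} a finite family of cells $\cJ$ and a depth $d\ge0$. If $\cJ$ is empty, return.

\noindent\textbf{Step 1:} If $d=0$, take the cells in turn and test each repeatedly until it is rejected. Then return.

\noindent\textbf{Step 2:} Draw $b^2$ cells of $\cJ$ independently and uniformly. Call Search once, with depth $d-1$, on the family of all their children.

\noindent\textbf{Step 3:} Test each cell of $\cJ$ once. Call Search once, with depth $d-1$, on the family of all children of the accepted cells.
\end{framed}

\begin{framed}
\noindent\textbf{Algorithm P}

\noindent\textbf{Input:} an advice. \textbf{Initialisation:} $(\hat r,\hat E,\rho)=(0,0,K)$, with $\hat q=1$.

\noindent For each integer $l$ with $b=2^l\ge K^2$, in increasing order, perform \emph{stage} $l$. Start a new search for each $j=1,\dots,M$, and repeat the following \emph{round} $b^5$ times.

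\noindent\textbf{Step 1:} For each $j$, advance search $j$ by exactly one test. Refine the tested cell and refine $J_j$. Of the two points returned, keep those that lie in $W_j$.

\noindent\textbf{Step 2:} Minimise over $r\in\mathcal K$ the maximum of $s_j(f-r)(t)$ over the pairs $(j,t)$ kept in Step~1. Let $\hat r$ be a minimiser and $\hat E$ the minimum.

\noindent\textbf{Step 3:} Query $\hat r$ and set $\rho=K(\Psi^f(\hat r)-\hat E)$.
\end{framed}

The two variants differ in the search started for index $j$:
\begin{align*}
&\text{Search}(\text{the $b$ equal parts of }J_j,\ 0), &&\textbf{(Variant 1)}\\
&\text{Search}(\{J_j\},\ l). &&\textbf{(Variant 2)}
\end{align*}
Variant~1 is deterministic. Ties are broken lexicographically. If $\rho=0$, or if an instruction cannot be carried out because the advice is wrong, the algorithm queries $0$ from then on.

\subsection{Convergence}

Assume that the advice is correct, and write $\mu_j(J)=\min_Je_j$.

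\begin{lemma}\label{probes}
Let the state be valid with $\rho>0$, and let $J$ have centre $z$ and half-length $h$.
\begin{itemize}
\item[(i)] If $J$ is rejected, then $\mu_j(J)>\rho$. If it is accepted, then $\mu_j(J^*)\le6\rho$.
\item[(ii)] If $\mu_j(J^*)\le\rho h$, then refining $J$ returns a point $t$ with $e_j(t)\le2K^2\rho h$ and $|t-z|\le K^2h$.
\end{itemize}
\end{lemma}
\begin{proof}
The choice of $H$ in \eqref{probe} makes $s_j(f-r)$ positive on $I$. So the active points are the minimisers of
\[
F(t)=e_j(t)+\xi(t)+\frac{A(t-z)^2}{\hat q(t)},\qquad \xi=\hat E-E+s_j(\hat r-r^*),
\]
and $\min F=\hat E+H-\Psi^f(r)$. Validity gives $|\xi|\le2\rho$ and $|\xi'|\le\rho$.

(i) If $\mu_j(J)\le\rho$, then $\min F\le\rho+2\rho+\rho$, so $J$ is accepted. If $J$ is accepted, a minimiser $t$ satisfies $e_j(t)+\rho(t-z)^2/(Kh^2)\le6\rho$. Hence $e_j(t)\le6\rho$ and $t\in J^*$.

(ii) Compare $F(t)$ with the value of $F$ at a minimiser of $e_j$ on $J^*$:
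\[
e_j(t)+\frac{\rho(t-z)^2}{Kh}\le\rho h+K^2\rho h+\rho\,(Kh+|t-z|).
\]
Since $|t-z|\le(t-z)^2/(2Kh)+Kh/2$ and $K\ge8$, we obtain
\[
e_j(t)+\frac{\rho(t-z)^2}{2Kh}\le2K^2\rho h .
\]
Both terms on the left are nonnegative, and both claims follow.
\end{proof}

\begin{lemma}\label{round}
All states are valid. A round replaces $\rho$ by a number $\rho'\le\rho/10$, and the gap at its end is at most $\rho'$. If, for every $j$, the tested cell $J$ satisfies $\mu_j(J^*)\le\rho h(J)$ and $h(J)\le\eta h(J_j)$, then $\rho'\le\eta\rho$.
\end{lemma}
\begin{proof}
The initial state is valid by A1. Consider a round that starts from a valid state. A child of $J$ has half-length at most $h(J)/K$, and its centre is within $Kh(J)$ of $z(J)$. So every cell in search $j$ has half-length at most $h(J_j)$ and centre within $2Kh(J_j)$ of $z(J_j)$. By A3, the points supplied by Lemma~\ref{probes}(ii) lie in $W_j$ and are kept. That lemma always applies to $J_j$, since $\mu_j(J_j^*)=0$.

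Suppose that a point $t_j$ with $e_j(t_j)\le\varepsilon$ is kept for each $j$. For the new $\hat r$ and $\hat E$ we have $\hat E\le E$, because $r^*\in\mathcal K$. By A2,
\[
0\le\frac{\|r^*-\hat r\|_{C^1}}{K-1}\le\max_js_j(r^*-\hat r)(t_j)\le\hat E-E+\varepsilon\le\varepsilon .
\]
Thus $\Psi^f(\hat r)-\hat E\le\|r^*-\hat r\|+E-\hat E\le K\varepsilon$, and $\rho'\le K^2\varepsilon$. By Lemma~\ref{probes}(ii) and A3, we can take $\varepsilon=\rho/(10K^2)$. Under the additional hypothesis we can take $\eta$ times this value. Both bounds on $\rho'$ follow.

Applying A2 at zeros of the $e_j$ gives $\|r^*-\hat r\|_{C^1}\le(K-1)(\Psi^f(\hat r)-E)$. Since $\hat E\le E\le\Psi^f(\hat r)$, the new state is valid and the gap is at most $\rho'$.
\end{proof}

If $\rho$ ever vanishes, the gap is zero and there is nothing more to prove. We leave this case aside.

\begin{lemma}\label{sample}
None of the $M$ searches of a stage finishes. In Variant~2, with probability at least $1-Mbe^{-b}$, every call of Search in the stage receives at most $b^3$ cells.
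\end{lemma}
\begin{proof}
By induction on the depth, when a call returns, its cells are covered by rejected cells. By Lemma~\ref{probes}(i), no rejected cell contains a zero of $e_j$. This proves the first claim.

Consider a call of positive depth with $|\cJ|\le b^3$, and condition on everything before it. Suppose that $J$ is accepted in its Step~3, when the state has value $\rho$. For each sampled cell $S$, the cell $S^*$ is covered by cells rejected in earlier rounds. Lemmas~\ref{probes} and~\ref{round} give
\[
\mu_j(J^*)\le6\rho<10\rho<\mu_j(S^*).
\]
Order the cells $J\in\cJ$ by increasing $\mu_j(J^*)$; this order does not depend on the sample. More than $b^2$ cells can be accepted only if $|\cJ|>b^2$ and the sample misses the first $b^2$ cells. This has probability at most $(1-1/b)^{b^2}\le e^{-b}$. Otherwise both inner calls receive at most $b^3$ cells. Each search makes fewer than $2^l=b$ calls of positive depth, so a union bound over the first failing call finishes the proof.
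\end{proof}

\begin{proposition}\label{local}
There is $c_0=c_0(N)>0$ such that, with correct advice and for all large $k$, Variant~1 satisfies $G_k\le\exp(-c_0k\log k)$ and Variant~2 almost surely satisfies $G_k\le\exp(-c_0k\log^2k)$.
\end{proposition}
\begin{proof}
Call a round \emph{bad for $j$} if search $j$ tests a cell $J$ at positive depth, or tests it at depth zero with $\mu_j(J^*)>\rho h(J)$. Suppose the latter happens. Since $\rho$ falls by a factor of at least ten per round, Lemma~\ref{probes}(i) shows that this turn of $J$ accounts for at most $2+\log_{10}(6/h(J))$ bad rounds before $J$ is rejected.

In Variant~2, the cells at depth zero satisfy
\[
2^{-l^2}=b^{-l}\le\frac{h(J)}{h(J_j)}\le\Big(\frac Kb\Big)^l\le2^{-l^2/2}.
\]
For large $l$, each of them accounts for at most $l^2$ bad rounds. By Lemma~\ref{sample} and the Borel--Cantelli lemma, almost surely all calls in all late stages receive at most $b^3$ cells. A search makes fewer than $2b$ calls. So at most $2Mb^4l^2\le b^5/2$ rounds of a late stage are bad for some $j$. Lemma~\ref{round} applies to the remaining rounds with $\eta=2^{-l^2/2}$. At the end of stage $l$ the gap is therefore at most $K2^{-l^232^l/4}$.

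In Variant~1, a search has $b$ cells, all at depth zero, with $h(J)=2^{-l}h(J_j)$. For large $l$, at most $Mbl^2\le b^5/2$ rounds are bad for some $j$, and the others have $\eta=2^{-l}$. The gap at the end of the stage is at most $K2^{-l32^l/2}$.

A round uses $3M+1\le3N+7$ queries. If $l$ is the last stage completed within $k$ queries, then $k\le64(3N+7)32^l$. Both estimates follow.
\end{proof}

\section{General algorithm without advice}

We remove the advice by trying all possibilities in turn. For Variant $\alpha\in\{1,2\}$, put $\varepsilon_k=\exp(-c_0k\log^\alpha k)$. List all pairs (advice, $k_0$), where $k_0\ge2$ is an integer.

\begin{framed}
\noindent\textbf{Algorithm U}

\noindent\textbf{Initialisation:} Take the first pair. In Variant~2, draw one seed for all runs of Algorithm~P.

\noindent\textbf{Step 1:} Query the next element in a fixed enumeration of the members of $\Rnm$ with rational coefficients. Let $V$ be the least value of $\Psi^f$ found in this step so far.

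\noindent\textbf{Step 2:} Make the next query of Algorithm~P with the current advice. Let $V_i$ be the least value among the first $i$ queries of this run.

\noindent\textbf{Step 3:} If $V_i>V+\varepsilon_i$ for some $i\ge k_0$ reached by this run, move to the next pair and restart Algorithm~P. In either case, go to Step~1.
\end{framed}

\begin{theorem}\label{upper}
Let $n\ge\max\{2,m\}$. There is $c=c(n,m)>0$ such that the following hold for every $f\in C(I)$.
\begin{itemize}
\item[(i)] The deterministic Variant~1 of Algorithm~U satisfies $G_k\le\exp(-ck\log k)$ for all large $k$.
\item[(ii)] The randomised Variant~2 almost surely satisfies $G_k\le\exp(-ck\log^2k)$ for all large $k$.
\end{itemize}
The threshold for $k$ depends on $f$, and in \textup{(ii)} also on the seed.
\end{theorem}
\begin{proof}
Call a pair \emph{sound} if its run, continued indefinitely with the given seed, satisfies $V_i\le E+\varepsilon_i$ for all $i\ge k_0$. By Lemma~\ref{advice} and Proposition~\ref{local}, a sound pair exists, almost surely in Variant~2. A sound pair is never abandoned, because $V\ge E$. Every other pair that is reached is eventually abandoned, because $V\to E$. So after finitely many queries the algorithm stays with the first sound pair. For large $k$ we then have $G_k\le\varepsilon_{\lfloor k/3\rfloor}$, and $c=c_0/4$ suffices.
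\end{proof}

Theorems~\ref{detlower}, \ref{randlower} and~\ref{upper} carry over to generalised rational approximation whose basis functions are the powers of a function $g\in C^\infty(I)$ with nowhere vanishing derivative. One takes $g(t)$, rescaled to $[-1,1]$, as the new variable. This includes the bases generated by $e^t$ and $\sin t$ in the experiments of \cite{DSU}.

\section{Conclusion}

For a fixed type with $n\ge\max\{2,m\}$, we have determined, up to the constant in the exponent, how far the approach of \cite{DSU} can be accelerated asymptotically on an interval. The best rate that one first-order method can guarantee for every continuous function is $\exp(-\Theta(k\log k))$ without randomisation and $\exp(-\Theta(k\log^2k))$ with it. Neither rate improves if the function is infinitely differentiable and the optimal value is known.

The algorithms show that the lower bounds are sharp; they are not proposed for practical use. Our upper and lower constants do not match in their dependence on the degrees. For the other types with $n+m\ge1$ we have proved only the lower bounds. It would also be interesting to find the optimal rates on multivariate domains.

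\end{document}
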